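# Turning without slipping on one temporal harmonic: Small-amplitude sidewinding gaits and a sharp limit on their agility

Claude

*Autonomous unpublished manuscript*

## Abstract

Sidewinder rattlesnakes turn while leaving unsmeared tracks, and nearly all of their recorded horizontal undulation lies in a single temporal harmonic. We ask which gaits can combine these properties, and how fast they can turn. We consider a planar inextensible body carrying $n\ge2$ wavelengths of nondegenerate point contacts that neither slide nor spin. To leading order in the amplitude, we classify all such gaits: the contacts travel along the body according to a periodic Riccati equation. It follows that no gait with a constant contact wavelength can turn, whatever its amplitude profile. In the same regime, the turn per cycle is less than $B\log\frac{n}{n-1}$, where $B$ is the largest angle between a track and the line of contacts, and this constant is optimal. Every classified gait is a limit of gaits that roll exactly at small amplitude. We also construct exact, slowly turning gaits near the serpenoid gait of any amplitude.

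**Keywords:** Snake robots, sidewinding, rolling contact, gait synthesis, Riccati equation

## 1. Introduction

Gong et al. (2016) built a low-dimensional model of rattlesnake sidewinding and replayed it on a robot. Their account contains three observations. The animals turn. Their contacts do not slip, a property used to infer the vertical wave from marker speeds. Finally, one temporal sinusoid, together with three spatial ones, captures more than 99% of the horizontal data. Each observation restricts the others, because a body whose joints all oscillate sinusoidally has little freedom left to keep several contacts still. This paper determines how much freedom remains.

Slip-free sidewinding was formalized by Burdick et al. (1993), who assembled backbone curves from arches and static ground segments. Such curves require infinitely many temporal harmonics. Sinusoidal gaits are usually pictured as a rolling helical tread (Hatton and Choset, 2010). They are steered by tapering the tread into a cone (Gong et al., 2012), by grading the horizontal amplitude (Astley et al., 2015), or by giving the two waves different constant wavelengths (Chong et al., 2021; see also Wang et al., 2022). Friction-based studies compute the motion produced by prescribed or optimized lifting patterns and allow sliding (Zhang et al., 2021; Alben, 2022). To our knowledge, this literature contains neither a classification of the sinusoidal gaits that turn without slip nor a bound on their turning rate.

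We obtain both to leading order in the amplitude. The no-slip conditions conceal a Riccati equation, so consecutive contacts are related by a Möbius transformation of the body. In particular, turning requires a varying wavelength, and an amplitude gradient alone is insufficient. We then prove a sharp bound on the turn per cycle and transfer it to the exact equations at small amplitude. Our tools are classical: Riccati flows, a Sturm-type positivity argument and the implicit function theorem. The Möbius symmetry is reminiscent of the projective invariance of infinitesimal rigidity (see Izmestiev, 2009), although we do not use that result.

## 2. Modeling rolling contact

### 2.1. One-harmonic gaits

We treat the body as a planar curve $\gamma(s,t)\in\mathbb C$ with arc length $s$ and tangent angle $\theta(s,t)$. The vertical wave is small and serves only to select the contacts. Time is scaled so that a cycle lasts $2\pi$, and $\oint$ denotes integration over $[0,2\pi]$.

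If all joint angles are sinusoids at the gait frequency, then

$$\theta(s,t)=\psi(t)+c_1(s)\cos t+c_2(s)\sin t. \tag{1}$$

The spatial profiles $c_1,c_2$ are arbitrary continuous functions, so any number of spatial modes is allowed. The heading $\psi$ is $C^3$, and $\psi'$ is periodic. Put

$$\chi=\psi+\psi'',\qquad m=\chi',\qquad \Delta=\psi(2\pi)-\psi(0)=\oint m .$$

Thus $\Delta$ is the turn per cycle. The *agility* of Gong et al. (2016), the number of cycles in a full rotation, is $2\pi/|\Delta|$.

**Definition.** A *contact schedule with $n$ wavelengths* is a $C^1$ function $X$ on $[0,T]$, where $T=2\pi n$ and $n\ge 2$ is an integer, with $\ell=X'>0$. The body point $X(\tau)$ touches the ground at the times $\tau+2\pi\mathbb Z$. The *wavelength* is $L(t)=X(t+2\pi)-X(t)$.

### 2.2. Rolling contact

A contact *rolls* if it neither slides nor spins, that is, if $\gamma_t=0$ and $\theta_t=0$ there. The second condition is needed to leave an unsmeared imprint. It is also needed for the inference of Gong et al. (2016), since a height proportional to $|\gamma_t|$ has a corner at a spinning contact.

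Let $b(\tau)=-\theta_{tt}(X(\tau),\tau)$. We call the contacts *nondegenerate* if $b$ never vanishes. This holds for the standard serpenoid gait, where $|b|$ is the winding angle. We do not treat reversal turns, in which the contact pattern jumps.

A sinusoid is determined by its first two derivatives at one instant. Hence (1) has no spin at its contacts exactly when

$$\theta(X(\tau),t)=\psi(t)-\psi'(\tau)\sin(t-\tau)+\big(b(\tau)+\psi''(\tau)\big)\cos(t-\tau). \tag{2}$$

**Definition.** A *gait* is a triple $(\psi,b,X)$ as above, with $b$ continuous and nowhere zero. Its tangent angle is given by (2).

### 2.3. Exact and leading-order rolling

Consider the body with tangent angle $\varepsilon\theta$. The relative velocity of two of its points is $i\varepsilon\int\theta_te^{i\varepsilon\theta}ds$. A translation that brings all contacts to rest therefore exists exactly when

$$F_\varepsilon(t):=\int_{X(t)}^{X(t+2\pi)}\theta_t\,E_\varepsilon(\theta)\,ds=0\qquad(0\le t\le T-2\pi), \tag{3}$$

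where $E_\varepsilon(\theta)=(\cos\varepsilon\theta,\ \varepsilon^{-1}\sin\varepsilon\theta)$ and $E_0(\theta)=(1,\theta)$.

**Definition.** A gait *rolls at amplitude $\varepsilon>0$* if $F_\varepsilon\equiv0$. It *rolls to leading order* if $F_0\equiv0$.

The equation $F_0=0$ is nonlinear. It retains the first-order lateral slip and the second-order longitudinal slip.

## 3. Rolling gaits

### 3.1. Classification

Write $\sigma(t)=\int_0^tm(u)e^{iu}du$. Since $m=\psi'+\psi'''$, we have $\sigma(2\pi)=0$.

**Theorem 3.1.** *A gait rolls to leading order if and only if there are continuous $2\pi$-periodic functions $\alpha$ and $g>0$ such that*

$$X'=\frac{(mX+\alpha)^2}{g},\qquad b=\frac{g}{mX+\alpha}, \tag{4}$$

$$\oint\alpha e^{it}dt=0,\qquad \oint\big(ge^{2it}+2\alpha\sigma e^{it}\big)dt=0. \tag{5}$$

*In that case all simultaneous contacts lie, to leading order, on a line of direction $\chi(t)$, and $b$ is the angle between the body and this line at a contact.*

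The proof is in Appendix A. The body is tangent to its track at a contact, so we call $b$ the *track angle*.

The theorem is also a recipe. Choose continuous periodic $m,\alpha,g$ satisfying $g>0$, $\oint me^{it}=0$ and (5). Take any solution of (4) along which $mX+\alpha\ne0$, and solve $\psi'+\psi'''=m$. Every gait that rolls to leading order arises in this way.

### 3.2. Consequences for gait design

**Corollary 3.2.** *Suppose that a gait rolls to leading order.*

1. *At any instant with $m\neq0$, the wave speed $\ell$ at a contact is proportional to the squared distance from the point $s=-\alpha/m$. The track angle is inversely proportional to that distance.*
2. *At each instant, one Möbius map sends every contact to the next. For three consecutive wavelengths, the ratio $(L_0+L_1)(L_1+L_2)/(L_0L_2)$ is independent of place and time, and is at most $4$.*
3. *If the wavelength is constant, then $\Delta=0$.*
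4. *All points of $[X(2\pi),X(T-2\pi)]$ have a nonzero net lateral displacement per cycle, of the same sign. The gait cannot turn in place about any of them.*

By part 3, neither an amplitude gradient nor a mismatch between two constant wavelengths produces a rolling turn in this regime.

### 3.3. Chirped gait: An example

Take $\psi=\Omega t$, $\alpha=0$ and $g=C\Omega^2$, with $C>0$ and $\Omega\neq0$. On an interval of $s>0$, the lateral position $y$, defined by $y_s=\theta$, and the curvature are

$$y=\Omega s\,\big(t-\sin(t+C/s)\big),\qquad \theta_s=\frac{\Omega C^2}{s^3}\sin\Big(t+\frac Cs\Big).$$

This gait circles the point $s=0$. Toward the outside of the turn its wave speed grows as $s^2$, while its joint amplitude *falls* as $s^{-3}$. The rule that height is proportional to speed gives a vertical wave proportional to $s(1-\cos(t+C/s))$, which vanishes precisely at the contacts. The body therefore lies on a cone, as in Gong et al. (2012), and rolling dictates how the cone is threaded.

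For comparison, the evenly threaded cone $y=\Omega s(t-\sin(t-Ks))$ has neither spin nor lateral slip. However, integration between consecutive contacts gives

$$\int\theta\theta_t\,ds=-\frac{\Delta}{2}\,\Omega s_{\rm mid},$$

where $s_{\rm mid}$ is their midpoint. The contacts thus skid relative to each other at $|\Delta|/2$ times the mean travel speed. For a turn of $26^\circ$ per cycle, typical of the animals (Astley et al., 2015), this leading-order ratio is about $0.23$.

## 4. The limit on agility

### 4.1. A sharp bound

**Theorem 4.1.** *If a gait with $n\ge2$ wavelengths rolls to leading order and $B=\max|b|$, then*

$$|\Delta|<B\log\frac{n}{n-1}. \tag{6}$$

*For each $n$, the supremum of $|\Delta|/B$ over these gaits equals $\log\frac n{n-1}$.*

The bound covers all spatial profiles, all contact schedules and all unsteady headings allowed in Section 2. A full rotation takes more than $2\pi(n-1)/B$ cycles, so additional contacts reduce the attainable turning rate. For the gaits of Section 3.3, the supremum of $|\Delta|/B$ is $1/n$. At $n=2$, the optimum $\log2$ exceeds this by about 39%.

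### 4.2. Both restrictions matter

**Proposition 4.2.** *Allow either (i) spinning contacts or (ii) a second temporal harmonic. Then there is a motion on the half-line $s>0$, with infinitely many wavelengths, that satisfies $F_0\equiv0$ and has $\theta=\Omega t+O(1)$, bounded $b$ and $\Omega\ne0$. In case (ii), the contacts are nondegenerate and do not spin.*

Restricting these motions to $n$ wavelengths violates (6) for large $n$. Both results are proved in Appendix B.

## 5. Exact rolling at finite amplitude

We now return to equation (3) with $\varepsilon>0$. The physical turn and track angle are $\varepsilon\Delta$ and $\varepsilon b$, so their ratio is unchanged.

**Theorem 5.1.** *Fix $n\ge2$.*

1. *Let $(\psi,b,X)$ roll to leading order. For all small $\varepsilon$, there is a gait that rolls at amplitude $\varepsilon$, has the same $\psi$, and whose $b$ and $\ell$ differ from the given ones by $O(\varepsilon^2)$ uniformly.*
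2. *For every $M$ there is an $\varepsilon_0>0$ with the following property. Any gait that rolls at an amplitude $\varepsilon\le\varepsilon_0$ and has $|b|,\ell\in[1/M,M]$ and $|m|\le M$ satisfies (6).*

By part 1, no smaller constant works in part 2 for all $M$. The next result permits any undulation amplitude, provided that the turn is slow. Here $J_0$ and $J_1$ are Bessel functions evaluated at $B$.

**Theorem 5.2.** *Fix $n\ge2$ and any $B>0$, and set $\varepsilon=1$. For all small $\Omega$, there is an exactly rolling gait with $\psi=\Omega t$ and*

$$b(\tau)=B+\Omega b_1\tau+O(\Omega^2),\qquad \ell(\tau)=1+\Omega\ell_1\tau+O(\Omega^2),$$

*where*

$$b_1=-\frac{J_0(J_0-\cos B)}{d},\qquad \ell_1=\frac{J_0(\sin B-J_1)}{d},\qquad d=1-J_0\cos B-J_1\sin B>0.$$

*No other pair $(b_1,\ell_1)$ admits such a family. For $0<B\le\pi/2$, we have $b_1<0<\ell_1$.*

Within these families, amplitude and wavelength must therefore change in opposite directions for all winding angles up to $\pi/2$. The proofs are in Appendix C.

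## 6. Conclusions and future work

One temporal harmonic is compatible with slip-free turning. To leading order, the gaits that achieve it are exactly those given by a periodic Riccati equation, and their agility has a sharp limit. The analysis suggests modulating wavelength together with amplitude when steering a sidewinding robot. It also gives a relation that can be tested on marker data: $\ell b^2$ should agree at simultaneous contacts.

Our results are kinematic. We have not treated balance, friction cones, extended contact patches or discrete links, and we have run no experiments. Real sidewinders undulate with angles of order one, where we prove Theorem 5.2 but do not claim (6). Finding the sharp bound at those amplitudes remains open.

## Appendix A: Classification

### Moment equations

Let $\omega=\theta_t$ and $\beta=\theta-\chi=-\theta_{tt}$. By (1),

$$\omega_t=-\beta,\qquad\beta_t=\omega-m.$$

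At a contact, $\omega=0$ and $\beta=b$. Define the following integrals over $s\in[X(t),X(t+2\pi)]$:

$$P=\int\omega,\qquad Q=\int\beta,\qquad U=\int\beta\omega,\qquad D=\int(\omega^2-\beta^2).$$

Write $[f]=f(t+2\pi)-f(t)$. For every gait, the Leibniz rule gives

$$\begin{aligned}P'&=-Q,& Q'&=[\ell b]-mL+P,\\ U'&=D-mP,& D'&=-[\ell b^2]-4U+2mQ.\end{aligned} \tag{7}$$

Consequently,

$$F_0=(P,\ U+\chi P),\qquad F_0'=(-Q,\ D-\chi Q). \tag{8}$$

At $s=X(\tau)$, the quantity $(\beta+i\omega)e^{it}$ has time derivative $-me^{it}$ and equals $b(\tau)e^{i\tau}$ when $t=\tau$. Its value at $t=0$ is therefore $z(\tau)=b(\tau)e^{i\tau}+\sigma(\tau)$. Hence

$$(Q+iP)(0)=\oint z\ell\,d\tau,\qquad(-D+2iU)(0)=\oint z^2\ell\,d\tau. \tag{9}$$

### Proof of Theorem 3.1

If $F_0\equiv0$, then (8) gives $P=Q=U=D=0$, and (7) gives

$$[\ell b]=mL,\qquad[\ell b^2]=0. \tag{10}$$

Conversely, under (10) the system (7) is linear and homogeneous. Thus $F_0\equiv0$ is equivalent to (10) together with the vanishing of both integrals in (9).

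Since $L=[X]$, equation (10) says that $\alpha=\ell b-mX$ and $g=\ell b^2$ are periodic. This is equivalent to (4). Under (4),

$$z\ell=\alpha e^{i\tau}+(\sigma X)',\qquad z^2\ell=ge^{2i\tau}+2\alpha\sigma e^{i\tau}+(\sigma^2X)'.$$

As $\sigma(0)=\sigma(2\pi)=0$, the integrals in (9) are those in (5).

Finally, $Q=0$ says that the mean of $\theta$ between consecutive contacts is $\chi$. To leading order, this mean is the direction of the chord joining them, and $b=\theta-\chi$ at a contact. ∎

### Proof of Corollary 3.2

Part 1 restates (4), and part 2 is proved after Lemma B.1.

If $L$ is constant, then $[\ell]=0$. Since $b$ has constant sign, (10) gives $[b]=0$ and then $m=0$. This proves part 3.

For part 4, the lateral velocity at leading order is $v(s,t)=\int_{X(t)}^s\omega\,ds'$. It is periodic in $t$ because $P=0$. Differentiating twice gives

$$v_{tt}+v=\ell b+m(s-X)=ms+\alpha.$$

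The displacement per cycle is thus $\oint(ms+\alpha)\,dt$. At every instant, a point of the stated interval lies between two contacts. At both of them the affine function $ms+\alpha$ equals $\ell b$, so it has the sign of $b$ between them. ∎

## Appendix B: The limit on agility

### Upper bound

**Lemma B.1.** *Let $m,\alpha,g$ be $2\pi$-periodic, bounded and piecewise continuous, with $\inf g>0$. Suppose that $X'=(mX+\alpha)^2/g$ on $[0,2\pi n]$, where $n\ge2$, and that $b=g/(mX+\alpha)\in(0,B]$ on $[0,2\pi)$. Then $\oint m<B\log\frac n{n-1}$.*

*Proof.* On $[0,2\pi]$, define

$$a(t)=\exp\int_0^t\frac mb,\qquad k(t)=\int_0^t\frac{m^2a^2}{g}.$$

Substitution shows that the solution starting from $X(0)+x$ is

$$X(t)+\frac{a(t)^2x}{1-k(t)x}, \tag{11}$$

which blows up if the denominator reaches zero. Put $A=a(2\pi)$ and $r=\sqrt{k(2\pi)L(0)}$. Since $(a')^2=k'X'$, the Cauchy–Schwarz inequality gives

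$$|A-1|\le\oint|a'|\le r. \tag{12}$$

*Step 1: A recurrence.* Let $x_j=(X(2\pi j)-X(0))/L(0)$. For $j\le n-1$, the shifted function $X(t+2\pi j)$ is a solution on $[0,2\pi]$. By (11),

$$1-r^2x_j>0,\qquad x_{j+1}=1+\frac{A^2x_j}{1-r^2x_j}.$$

Set $w_0=1$ and $w_{j+1}=w_j(1-r^2x_j)/A$. Then $w_0,\dots,w_n>0$ and $w_1=1/A$. The vectors $(x_jw_j,\,w_j)^{\mathsf T}$ are successive images under the matrix

$$\frac1A\begin{pmatrix}A^2-r^2&1\\-r^2&1\end{pmatrix},$$

which has determinant $1$ and trace $\lambda=(1+A^2-r^2)/A$. Therefore $w_{j+1}+w_{j-1}=\lambda w_j$. Positivity gives $\lambda>0$, and (12) gives $\lambda\le2$. Write $\lambda=2\cos\phi$ with $0\le\phi<\pi/2$.

*Step 2: The effect of $n$ wavelengths.* We claim that

$$\frac{1-r}{A}>\frac{n-2}{n}. \tag{13}$$

If $\phi=0$, then $r=|A-1|$ and $w_n=1+n(1/A-1)>0$. The left side of (13) is $\min\{1,\,2/A-1\}$, and the claim follows.

If $\phi>0$, write $w_j=\sin((\nu-j)\phi)/\sin(\nu\phi)$ with $0<\nu\phi<\pi$. Positivity of $w_0,\dots,w_n$ forces $\nu>n$. From $A=1/w_1$ and $r^2=1+A^2-2A\cos\phi$ we obtain

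$$A=\frac{\sin\nu\phi}{\sin((\nu-1)\phi)},\qquad r=\frac{\sin\phi}{\sin((\nu-1)\phi)}.$$

By concavity of the sine,

$$\frac{1-r}A=\frac{\sin((\nu-2)\phi/2)}{\sin(\nu\phi/2)}\ge\frac{\nu-2}\nu>\frac{n-2}n .$$

*Step 3: The turn.* Let $V_+(t)$ be the total increase of $a$ on $[0,t]$, and let $V_-$ be its total decrease on $[0,2\pi]$. Then $V_+(2\pi)-V_-=A-1$ and $V_+(2\pi)+V_-\le r$. With (13), this gives

$$1-V_-\ge\frac{1+A-r}2>A\,\frac{n-1}n.$$

Since $a(t)\ge1-V_-+V_+(t)$ and $m=ba'/a$,

$$\oint m\le B\oint\frac{V_+'}{1-V_-+V_+}=B\log\frac{A}{1-V_-}<B\log\frac n{n-1}.\qquad∎$$

Two symmetries preserve rolling at every amplitude. The map $\theta\mapsto-\theta$ changes the signs of $b$ and $\Delta$. The map $\theta(s,t)\mapsto\theta(-s,T-t)$ changes the sign of $\Delta$ and preserves that of $b$. We may thus assume $b>0$ and $\Delta\ge0$. Theorem 3.1 and Lemma B.1 then prove (6).

For Corollary 3.2(2), note that (11) is a Möbius map. The unit determinant in Step 1 gives $x_{j+1}-x_j=1/(Aw_jw_{j+1})$. With the recurrence, the stated ratio equals $\lambda^2\le4$. Moving the initial time conjugates the period map by the Riccati flow, which preserves $\lambda^2$.

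### Sharpness

Fix $\nu>n$ and let $q=\sqrt{\nu/(\nu-1)}$. Let $\bar X$ be piecewise linear on $[0,2\pi]$, with values $1/\nu$, $q/\nu$ and $q^2/\nu$ at $0$, $\pi$ and $2\pi$. Extend $\bar m=\bar X'/\bar X$ and $\bar g=\bar X'$ periodically. Then $\bar m$ has period $\pi$ and $\bar g$ is constant on each half cycle. Hence

$$\oint\bar me^{it}=\oint\bar ge^{2it}=0,\qquad\oint\bar m=\log\frac\nu{\nu-1},\qquad\oint\frac{\bar m^2}{\bar g}=1.$$

Let $m(t)$ and $g(t)$ be the averages of $\bar m$ and $\bar g$ over $[t,t+\eta]$, and take $\alpha=0$. These functions are continuous and positive, and they retain the first three identities. Equation (4) is solved by

$$\frac1{X(t)}=\nu-\int_0^t\frac{m^2}g .$$

For small $\eta$, the right side is positive on $[0,T]$, because its value at $T$ tends to $\nu-n$. By Theorem 3.1, we obtain a gait that rolls to leading order, with $\Delta=\log\frac\nu{\nu-1}$.

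As $\eta\to0$, we have $X\to\bar X$ uniformly on $[0,2\pi]$. The ratio $g/m$ is a weighted forward average of $\bar g/\bar m$, which equals $\bar X$ on $[0,2\pi)$ and jumps downward at $2\pi$. Thus $b=g/(mX)\le1+o(1)$ uniformly on the first wavelength. On later wavelengths $b$ is smaller, since $g/m$ is periodic and $X$ increases. Letting $\eta\to0$ and then $\nu\downarrow n$ completes the proof of Theorem 4.1. ∎

### Proof of Proposition 4.2

Take $X(\tau)=e^{\mu\tau}$ for $\tau\in\mathbb R$, with $\mu>0$. Let $\theta(X(\tau),t)=\Omega t+f(\tau-t)$, where $f$ is periodic and $f(0)=0$. Write $\langle\cdot\rangle$ for the average over $\varphi\in[0,2\pi]$ with weight $e^{\mu\varphi}$. Integration by parts reduces $F_0\equiv0$ to

$$\Omega+\mu\langle f\rangle=0,\qquad\langle f^2\rangle-2\langle f\rangle^2=0. \tag{14}$$

For (i), take $f=\cos(\varphi+p)-\cos p$. At $\mu=\Omega=0$, the second expression in (14) is $\frac12-\cos^2p$, which has a simple zero at $p=\pi/4$.

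For (ii), take $f=(1-\cos\varphi)^2-p(1-\cos\varphi)+\Omega\sin\varphi$. There is no spin because $f'(0)=\Omega$, and $b=p$. At $\mu=\Omega=0$, the second expression is $-\frac18+p-\frac12p^2$, which has a simple zero at $p=1-\sqrt3/2$.

In both cases the Jacobian of (14) in $(\Omega,p)$ is triangular and invertible at this zero, and $\langle f\rangle\ne0$. The implicit function theorem gives solutions with $\Omega\ne0$ for small $\mu>0$. ∎

## Appendix C: Exact rolling

### Solving the linearized equation

Regard $F_\varepsilon$ as a function of $(b,\ell)\in C([0,T];\mathbb R^2)$. Since $\theta_t=0$ at the contacts,

$$F_\varepsilon''=-\big[\ell bE_\varepsilon(\chi(t)+b)\big]+\int_t^{t+2\pi}\partial_t^2\big(\theta_tE_\varepsilon(\theta)\big)\,\ell\,d\tau. \tag{15}$$

In the bracket, only $b$ and $\ell$ are shifted by $2\pi$. Thus $F_\varepsilon$ is a smooth map into $C^2([0,T-2\pi];\mathbb R^2)$. It also depends smoothly on $\varepsilon^2$, and on $\Omega$ when $\psi=\Omega t$. Let $\mathcal L$ be its derivative in $(b,\ell)$ at a gait.

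**Lemma C.1.** *If the four real functionals $v\mapsto(\mathcal Lv)(0),(\mathcal Lv)'(0)$ are linearly independent, then $\mathcal L$ has a bounded right inverse.*

*Proof.* We have $\det(E_\varepsilon,E_\varepsilon')=1$. Hence the Jacobian of $(b,\ell)\mapsto\ell bE_\varepsilon(\chi+b)$ has determinant $-\ell b^2\ne0$. By (15),

$$(\mathcal Lv)''(t)=S_+(t)v(t+2\pi)+S_-(t)v(t)+\int_t^{t+2\pi}N(t,\tau)v(\tau)\,d\tau,$$

with continuous coefficients and invertible $S_+$. The two components of $(\mathcal Lv)''(0)$ have independent point masses at $2\pi$, whereas the other four functionals have none. All six are therefore independent on $C([0,2\pi];\mathbb R^2)$.

Given $h\in C^2$, choose $v$ on $[0,2\pi]$, linearly in $h(0),h'(0),h''(0)$, to match these six values. On each subsequent wavelength, $(\mathcal Lv)''=h''$ is a Volterra equation of the second kind. It has a unique continuous solution, which depends boundedly on the data. The pieces join continuously because the equation already holds at each junction. Hence $\mathcal Lv=h$. ∎

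### Proof of Theorem 5.1

*Part 1.* We verify the hypothesis of Lemma C.1 at $\varepsilon=0$. By (8) and (9), a linear dependence would give a nonzero polynomial $H(z)=\operatorname{Re}(\lambda_1z+\lambda_2z^2)$ for which $\oint H(z)\ell\,d\tau$ is stationary in $(b,\ell)$. Varying $\ell$ and $b$ separately gives

$$H(z(\tau))=0,\qquad dH_{z(\tau)}(e^{i\tau})=0\qquad(0\le\tau\le2\pi).$$

The set $\{H=0\}$ is a line, a hyperbola or a pair of crossing lines. The first two cases are impossible, because their tangents omit some directions while $e^{i\tau}$ takes every direction.

In the third case, $z(\tau)$ must be the crossing point for all but finitely many $\tau$, so $z$ is constant. Since $\oint z\ell=0$, this constant is zero. This contradicts $z(0)=b(0)\ne0$.

Let $R$ be the resulting right inverse. The implicit function theorem solves $F_\varepsilon((b,\ell)+Rh)=0$ with $h=O(\varepsilon^2)$. The conditions $b\ne0$ and $\ell>0$ persist.

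*Part 2.* By the symmetries in Appendix B, assume $b>0$ and $\Delta\ge0$. Adding a first harmonic to $\psi$ leaves (2) unchanged, and adding a constant rotates the body. We may therefore assume $\psi(0)=\psi'(0)=\psi''(0)=0$, and also $X(0)=0$. All constants below then depend only on $M$ and $n$.

By (3) and (15), $F_0=F_0-F_\varepsilon=O(\varepsilon^2)$ in $C^2$. By (8), the functions $P,Q,U,D,Q',D'$ are all $O(\varepsilon^2)$. By (7), both equations in (10) hold up to $O(\varepsilon^2)$.

Define $\alpha=\ell b-mX$ and $g=\ell b^2\ge M^{-3}$ on $[0,2\pi)$, and extend them periodically. Summing the approximate identities over successive wavelengths gives

$$X'=\frac{(\ell b)^2}{\ell b^2}=\frac{(mX+\alpha)^2}{g}+O(\varepsilon^2)\qquad\text{on }[0,T].$$

The exact Riccati solution starting at $0$ equals $X$ on $[0,2\pi]$. By Gronwall's inequality, for small $\varepsilon$ it stays within $O(\varepsilon^2)$ of $X$, and so exists on all of $[0,T]$. Lemma B.1 applies to it and yields (6). ∎

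### Proof of Theorem 5.2

Identify $\mathbb R^2$ with $\mathbb C$ and put $\varphi=\tau-t$. For $\psi=\Omega t$,

$$F_1(t)=e^{i\Omega t}\int_0^{2\pi}\big(\Omega(1-\cos\varphi)+b\sin\varphi\big)\,e^{i(\Omega\sin\varphi+b\cos\varphi)}\,\ell\,d\varphi,$$

where $b$ and $\ell$ are evaluated at $t+\varphi$. This vanishes at $\Omega=0$, $b=B$, $\ell=1$.

At that gait, varying $\ell$ gives functionals whose densities are the real and imaginary parts of $f(\varphi)=B\sin\varphi\,e^{iB\cos\varphi}$ and of $-f'$. The first two are odd and independent. Their derivatives are even and independent. Lemma C.1 therefore supplies a right inverse $R$.

Now substitute $b=B+\Omega b_1\tau$ and $\ell=1+\Omega\ell_1\tau$. Integration by parts gives

$$\int_0^{2\pi}(t+\varphi)f\,d\varphi=2\pi i(e^{iB}-J_0),\qquad\int_0^{2\pi}(1-\cos\varphi+iB\sin^2\varphi)e^{iB\cos\varphi}d\varphi=2\pi J_0.$$

Differentiating the first identity in $B$ gives the contribution of $b_1$. The derivative of $F_1$ in $\Omega$ at $0$ is thus the constant

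$$2\pi\big(J_0+i\ell_1(e^{iB}-J_0)+ib_1(ie^{iB}+J_1)\big).$$

It must vanish for any family of the stated form. This is a real $2\times2$ system with determinant $\pm d$. The identity $J_0^2+2\sum_{j\ge1}J_j^2=1$ and the inequality $J_0^2<1$ give $J_0^2+J_1^2<1$, so $d>0$. The unique solution is the stated pair.

For this pair the residual is $O(\Omega^2)$ in $C^2$. The implicit function theorem removes it with a correction $Rh=O(\Omega^2)$.

Finally, let $0<B\le\pi/2$. Then $J_0$, the mean of $\cos(B\cos\varphi)$, exceeds $\cos B\ge0$. Also $J_1\le B/2<\sin B$. Hence $b_1<0<\ell_1$. ∎
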